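# Bootstrapping empirical measures without a limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a countable class of functions $\mathcal F$ and a law $P$ vary arbitrarily with the sample size, with the bootstrapped empirical process bounded in probability. Suppose that Efron's bootstrap is consistent in the bounded Lipschitz distance, or merely that two independent samples give asymptotically the same bootstrap law. We prove that the suitably centered empirical process is then asymptotically Gaussian, and that all bootstraps with standardized i.i.d. subgaussian multipliers are consistent. If the observations resampled many times are negligible, consistency is equivalent to a law of large numbers for the Gaussian process with the sample covariance. For stochastically bounded sums in a separable Banach space of nontrivial type this proviso is not needed, and the condition is explicit: the bootstrap works if and only if the sum is asymptotically a linear function of statistics with vanishing leverage. For general classes with envelope at most $n^{1/2}$ and bounded expected supremum, the same criterion holds up to logarithmic margins.

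*AMS subject classifications.* Primary 60F17, 62G09; secondary 60B12, 46B09.

*Key words and phrases:* bootstrap, empirical processes, triangular arrays, Gaussian approximation, leverage.

## 1. Introduction

Giné and Zinn (1990) showed that, for a fixed class and a fixed law, Efron's (1979) bootstrap of the empirical process converges in probability to a Radon Gaussian measure exactly when the class is Donsker. Both sides of this equivalence presuppose a limit. Often there is none, because the dimension grows, a bandwidth shrinks, or the class is not Donsker. Success of the bootstrap then means that two moving laws approach each other. This article determines when that happens.

For each $n$ let $(S,\mathcal S,P)$ be a probability space and $\mathcal F$ a countable class of measurable functions on it, with finite envelope $F$. *All of these may depend on $n$.* Write $\|\cdot\|$ for the supremum norm over $\mathcal F$ and $d$ for the associated bounded Lipschitz distance. Let $P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$, and let $M_i$ be the number of times $X_i$ is chosen in $n$ draws with replacement. Denote by $\hat{\mathcal L}_n$ the conditional law, given the sample, of

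$$\hat\nu_n=n^{-1/2}\sum_{i=1}^nM_i(\delta_{X_i}-P_n).\tag{1.1}$$

We say that *the bootstrap works* if, for some nonrandom $\theta_n\in\ell^\infty(\mathcal F)$,

$$d\big(\hat{\mathcal L}_n,\ \mathcal L(n^{1/2}(P_n-\theta_n))\big)\to0\quad\text{in probability}.\tag{1.2}$$

Errors are measured on the scale of the process, which we express by the normalization

$$\|\hat\nu_n\|\ \text{is bounded in probability}.\tag{1.3}$$

Let $\Gamma_n$ be the law of the centered Gaussian process with covariance $P_n(fg)-P_nf\,P_ng$. A prime will denote the same object computed from an independent sample. Under (1.3) we prove that

$$d(\Gamma_n,\Gamma_n')\to0\quad\text{in probability}\tag{1.4}$$

is necessary for (1.2). We also prove that (1.4) forces the centered empirical process, and all its standardized subgaussian multiplier bootstraps, to merge with one nonrandom sequence of Gaussian laws. Finally, (1.4) is sufficient for (1.2) provided that, for all $\epsilon>0$,

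$$\lim_{K\to\infty}\limsup_n\Pr\Big\{\Big\|n^{-1/2}\sum_{i:M_i>K}M_i(\delta_{X_i}-P_n)\Big\|>\epsilon\Big\}=0.\tag{1.5}$$

This proviso cannot be omitted in general, but it is not needed when $\mathcal F$ and $P$ are fixed.

No entropy, moment or tightness hypothesis enters. Thus, under (1.3), Efron's bootstrap of the whole process is never consistent beyond the range of Gaussian approximation. Moreover, reproducibility of the sample covariance in the sense of (1.4) implies a central limit theorem, whatever the dimension. We will also see that (1.4) is equivalent to agreement between the two halves of a single sample.

Our second result gives the geometric meaning of (1.4). For a finite orthonormal system of centered functions $\varphi_j\in L^2(P)$, define the *leverage* as $n^{-1}\sup_x\sum_j\varphi_j(x)^2$. This is the population form of the quantity in Huber's (1973) condition for least squares. Consider stochastically bounded sums in a separable Banach space of type greater than 1, such as $L^p$ with $1<p<\infty$. We prove that (1.2) holds if and only if

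$$n^{1/2}(P_n-\theta_n)-\sum_jn^{1/2}P_n(\varphi_j)\,z_j\to0\quad\text{in probability}\tag{1.6}$$

for some nonrandom vectors $z_j$ and some systems whose leverage tends to zero. Condition (1.6) takes the place of the finite-dimensional approximation that characterizes Donsker classes. For general classes it does not suffice. There we obtain the two implications with logarithmic margins, assuming $F\le n^{1/2}$ and a bounded expected supremum.

The closest precedent, besides Giné and Zinn, is Mammen (1992). For one real function varying with $n$, and without (1.3), he showed that the bootstrap works exactly when the normal approximation with estimated variance does. For whole processes with varying classes or laws, the results known to us are sufficient conditions. Some retain a tight limit, as in Sheehy and Wellner (1992). Others are coupling bounds under entropy and moment hypotheses, as in Cattaneo, Masini and Underwood (2026). The recent converse of Lin and Han (2026) characterizes the Donsker property. A single functional, such as a maximum, can be bootstrapped under weaker conditions (Chernozhukov, Chetverikov and Kato (2016), Deng and Zhang (2020)), and our necessity statements do not concern that problem.

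Since there is no limit, compactness arguments are unavailable. They are replaced by a cancellation inequality for Gaussian measures, modelled on Rådström's (1952) cancellation law for convex sets. It transfers (1.4) to every fraction of the sample. We then embed the multipliers in Brownian motions, so that a weighted sum becomes a succession of Gaussian sums over subsamples. Martingale embeddings were used for high-dimensional central limit theorems by Eldan, Mikulincer and Zhai (2020). Poissonization and symmetrization are used as in Giné and Zinn (1990). The leverage criterion rests on Pisier's (1982) theorem on $K$-convexity.

Section 2 treats arbitrary classes, and Section 3 the leverage criterion.

## 2. The bootstrap for arbitrary sequences of classes

Laws are defined on the product $\sigma$-algebra of $\mathbf R^{\mathcal F}$, and

$$d(\mu,\mu')=\inf\{E(\|U-U'\|\wedge2):\mathcal L(U)=\mu,\ \mathcal L(U')=\mu'\}.$$

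By Kantorovich duality this is the supremum of $|\int H\,d(\mu-\mu')|$ over the 1-Lipschitz functions $H$, bounded by 1, of finitely many coordinates. Write $a\mu$ for the image of $\mu$ under multiplication by $a\ge 0$, and $\ell(\mu)=\int\|x\|\,d\mu$. The metric $d$ is jointly convex, and

$$d(\mu*\alpha,\mu'*\alpha')\le d(\mu,\mu')+d(\alpha,\alpha'),\qquad d(a\mu,a\mu')\le(1\vee a)\,d(\mu,\mu').\tag{2.1}$$

For possibly random laws, $\mu_n\approx\mu_n'$ means $E\,d(\mu_n,\mu_n')\to0$. We let $\Gamma_n^{(1)},\Gamma_n^{(2)}$ be the analogues of $\Gamma_n$ for two disjoint subsamples of size $\lfloor n/2\rfloor$.

Throughout, $\varepsilon_i$, $g_i$ and $N_i$ are i.i.d. Rademacher, standard normal and Poisson(1) variables, independent of the data. We use symmetrization, the contraction principle, and the inequalities of Lévy, Anderson and Hoffmann-Jørgensen; see Ledoux and Talagrand (1991). The last states that, for independent symmetric $Z_i$,

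$$E\Big\|\sum Z_i\Big\|^p\le C_p\big(t^p+E\max_i\|Z_i\|^p\big)\quad\text{whenever}\quad\Pr\Big\{\Big\|\sum Z_i\Big\|>t\Big\}\le1/C_p.\tag{2.2}$$

We begin with the cancellation inequality.

**2.1. Lemma.** If $\alpha,\beta$ are centered Gaussian laws and $\mu$ is any law, then for every integer $k\ge1$,
$$d(\alpha,\beta)\le k\,d(\alpha*\mu,\beta*\mu)+2k^{-1/2}\ell(\mu).$$

**Proof.** Replace the factors $\alpha$ by $\beta$ one at a time, using the same factor $\mu$ each time. By (2.1),
$$d(\alpha^{*k}*\mu,\beta^{*k}*\mu)\le k\,d(\alpha*\mu,\beta*\mu).$$
Scaling by $k^{-1/2}$ turns the two laws on the left into $\alpha*k^{-1/2}\mu$ and $\beta*k^{-1/2}\mu$. These are within $k^{-1/2}\ell(\mu)$ of $\alpha$ and $\beta$. □

The next two lemmas reduce the problem to small centered summands.

**2.2. Lemma.** Let $\mathcal H_n$ be countable classes of complex measurable functions, and put $v(h)=\sum_{i\le n}|h(X_i)-P_nh|^2$. Suppose that $\sup_hv(h)$ is bounded in probability and that $\sup_h|v(h)-v'(h)|\to0$ in probability. Then
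$$\sup_h\max_{i,j\le n}|h(X_i)-h(X_j)|\to0\quad\text{in probability}.$$

**Proof.** Fix $q\ge3$, put $b=\lfloor n/q\rfloor$, and extend the sample to $n+b$ points. Let $\bar h$ be the mean of $h$ over these points, and $T=\sum_{i\le n+b}|h(X_i)-\bar h|^2$. For a set $I$ of $b$ indices let $U_I=\sum_{i\in I}|h(X_i)-\bar h|^2$, and let $v_I$ be $v(h)$ computed from the other $n$ points. Then
$$T-v_I=U_I+n^{-1}\Big|\sum_{i\in I}(h(X_i)-\bar h)\Big|^2\in[U_I,2U_I].$$

For large $n$ we can cover the indices by $q+2$ such sets, of which $q+1$ are disjoint. For each of them $v_I=v'+o_P(1)$, uniformly in $h$. For each $h$, one of them has $U_I\le T/(q+1)$. Hence $T-v'\le2T/(q+1)+o_P(1)$, and so $T\le2v'+o_P(1)$. Every set in the cover therefore satisfies
$$U_I\le T-v'+o_P(1)\le4v'/(q+1)+o_P(1),$$
uniformly in $h$. As $q$ is arbitrary, the lemma follows. □

**2.3. Lemma.** Assume (1.3) and one of the relations $\hat{\mathcal L}_n\approx\hat{\mathcal L}_n'$, $\Gamma_n\approx\Gamma_n'$, $\Gamma_n^{(1)}\approx\Gamma_n^{(2)}$. Then there are $\theta_n$ and measurable maps $y=y_n:S\to\ell^\infty(\mathcal F)$ such that, with $Y_i=y(X_i)$,

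$$\Pr\{Y_i=n^{-1/2}(\delta_{X_i}-\theta_n)\text{ for all }i\le n\}\to1,\tag{2.3}$$

$$EY_i=0,\qquad\sup_x\|y(x)\|\to0,\qquad\sup_nE\Big\|\sum_{i\le n}\varepsilon_i(1+N_i)Y_i\Big\|<\infty.\tag{2.4}$$

If also $n^{1/2}P(F1_{\{F>n^{1/2}\}})\to0$, then $E\|n^{1/2}(P_n-P)-\sum_{i\le n}Y_i\|\to0$.

**Proof.** Given the sample, $\hat\nu_n(f)$ has mean zero, variance $v=v(n^{-1/2}f)$ and fourth moment at most $4v^2$. By the Paley–Zygmund inequality and (1.3), $\sup_fv(n^{-1/2}f)$ is bounded in probability.

Under $\Gamma_n$, the characteristic function of the coordinate $f$ at 1 is $e^{-v/2}$. So if $\Gamma_n\approx\Gamma_n'$, Lemma 2.2 applies to $n^{-1/2}\mathcal F$. The half-sample case is the same, with $\lfloor n/2\rfloor$ in place of $n$.

Under $\hat{\mathcal L}_n$, the characteristic function at $t$ has squared modulus $(1-v(h)/n)^n$, where $h=\exp(itn^{-1/2}f)$. For $0\le t\le1$ we have $v(h)\le v(n^{-1/2}f)$. So if $\hat{\mathcal L}_n\approx\hat{\mathcal L}_n'$, Lemma 2.2 applies to these $h$, with $t$ rational.

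In all cases $n^{-1/2}\max_{i,j\le n/2}\|\delta_{X_i}-\delta_{X_j}\|\to0$ in probability. By Fubini's theorem there are $x_n\in S$ and $\epsilon_n\to0$ such that the set
$$D=\{x:\|\delta_x-\delta_{x_n}\|\le\epsilon_nn^{1/2}\}$$
satisfies $nP(D^c)\to0$. Let $y(x)$ be $n^{-1/2}(\delta_x-\delta_{x_n})1_D(x)$ minus its mean. This gives (2.3) and the first two parts of (2.4).

Under the additional hypothesis, $F(x_n)\le2n^{1/2}$ eventually. The part of a summand discarded by truncation then has norm at most $3\cdot1_{D^c}+n^{-1/2}F1_{\{F>n^{1/2}\}}$, whose mean is $o(1/n)$. This proves the last assertion.

It remains to prove the moment bound, and we may assume $\|Y_i\|\le1/2$. By (1.3), $\sum(M_i-1)(Y_i-Y_i')$ is bounded in probability. Stopping the draws at an independent Poisson$(n/2)$ time gives independent Poisson$(1/2)$ counts $N_i^\circ$. With probability tending to one, $N_i^\circ\le M_i$ for all $i$. By contraction, $\sum Z_i$ is bounded in probability, where
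$$Z_i=(N_i^\circ-1)_+(Y_i-Y_i').$$
By Lévy's inequality, $n\Pr\{\|Z_1\|>t_0\}\le1$ for some fixed $t_0$. The Poisson tail gives $\Pr\{\|Z_1\|>t+1\}\le\frac12\Pr\{\|Z_1\|>t\}$. Hence $E\max\|Z_i\|$ is bounded, and by (2.2) so is $E\|\sum Z_i\|$.

Jensen's inequality now bounds $E\|\sum\varepsilon_i(N_i^\circ-1)_+Y_i\|$ and $E\|\sum\varepsilon_iY_i\|$. Writing $N_i$ as a sum of two copies of $N_i^\circ$ completes the proof. □

For a real random variable $\xi$ and an index set $A$, let $[\xi]_A$ be the conditional law, given the data, of $\sum_{i\in A}\xi_iY_i$. Here the $\xi_i$ are independent copies of $\xi$, independent of the data. We omit $A$ when it is $\{1,\dots,n\}$.

We record three consequences of (2.3) and (2.4). First, for each $k$ a positive proportion of the $N_i$ exceed $k$. By contraction,

$$E\Big\|\sum_{i\le m_n}\varepsilon_iY_i\Big\|\to0\quad\text{whenever }m_n=o(n).\tag{2.5}$$

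Second, realize $(N_i)$ by stopping the draws at an independent Poisson$(n)$ time. With probability tending to one, $(M_i)$ and $(N_i)$ then differ in at most $n^{3/5}$ places, and by at most 2. So (2.5) gives

$$\hat{\mathcal L}_n\approx[N-1].\tag{2.6}$$

Third, let $\bar Y=n^{-1}\sum Y_i$. For centered square integrable $\xi$, the vector $(\sum\xi_i)\bar Y$ has expected norm $O(n^{-1/2})$. Hence the conditional law of $n^{-1/2}\sum\xi_i(\delta_{X_i}-P_n)$ is $\approx[\xi]$. In particular $\Gamma_n\approx[g]$.

Call a sequence $\xi^{(k)}$ of real variables *light* if, for every $\epsilon>0$, there are $u_0,k_0$ with
$$\Pr\{|\xi^{(k)}|>u\}\le\tfrac12\Pr\{\epsilon N>u\}\qquad(u\ge u_0,\ k\ge k_0).$$
Since $-\log\Pr\{\epsilon N>u\}\sim\epsilon^{-1}u\log u$, uniformly subgaussian sequences are light.

Standardized Poisson$(k)$ variables are light too. Their lower tails are uniformly subgaussian. Their upper tails are at most $\exp(-k\chi(uk^{-1/2}))$, where $\chi(x)=(1+x)\log(1+x)-x$. The quantity $k\chi(uk^{-1/2})$ increases with $k$, and is asymptotic to $k^{1/2}u\log u$ as $u\to\infty$.

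**2.4. Lemma.** Assume (2.4). If a light sequence $\xi^{(k)}$ converges in law to a subgaussian $\xi$, then
$$\lim_k\ \sup_n\ \sup_{A\subset\{1,\dots,n\}}E\,d([\xi^{(k)}]_A,[\xi]_A)=0.$$

**Proof.** We may assume convergence in probability. Fix $\epsilon>0$. For large $k$,
$$\Pr\{|\xi^{(k)}-\xi|>2u\}\le\Pr\{\epsilon(1+N)>u\}\quad\text{for all }u.$$
Indeed, this is trivial for $u<\epsilon$, follows from lightness for $u\ge u_0$, and follows from convergence in probability in between. By symmetrization, contraction and (2.4), $E\|\sum_A(\xi_i^{(k)}-\xi_i)Y_i\|\le C\epsilon$. □

The following proposition is the main step.

**2.5. Proposition.** Assume (2.4) and $[g]\approx[g]'$. Then there are nonrandom centered Gaussian laws $\gamma_n$, with finite-dimensional supports and $\sup_n\ell(\gamma_n)<\infty$, that have the following property. For each centered subgaussian $\xi$ with variance $\sigma^2$, uniformly in $A\subset\{1,\dots,n\}$,

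$$[\xi]_A\approx\sigma(|A|/n)^{1/2}\gamma_n,\qquad\mathcal L\Big(\sum_{i\in A}Y_i\Big)\approx(|A|/n)^{1/2}\gamma_n.\tag{2.7}$$

**Proof.** By (2.4) and contraction, $E\ell([g])$ is bounded. By Markov's inequality we can fix a value of the second sample for which $\gamma_n=[g]'$ has bounded $\ell(\gamma_n)$ and $[g]\approx\gamma_n$. Extend $(Y_i)$ to an infinite i.i.d. sequence.

*Step 1: Gaussian multipliers.* Fix $q$ and put $b=\lfloor n/q\rfloor$. Take disjoint index sets $I,I',J$ of sizes $b,b,n-b$. Then
$$[g]_I*[g]_J\approx\gamma_n\approx[g]_{I'}*[g]_J.$$
Lemma 2.1, with $n\to\infty$ and then $k\to\infty$, gives $[g]_I\approx[g]_{I'}$.

Split $\{1,\dots,n\}$ into $q$ blocks of size $b$, one of them $I$, and fewer than $q$ further points, which are negligible. We obtain
$$\gamma_n\approx[g]_I^{*q}=q^{1/2}[g]_I,$$
so $[g]_I\approx q^{-1/2}\gamma_n$.

A general $A$ consists of $j$ blocks and fewer than $b$ further points, where $|j/q-|A|/n|\le1/q+o(1)$. By Anderson's inequality, discarding those points costs at most $E\,d([g]_I,\delta_0)\le q^{-1/2}\ell(\gamma_n)+o(1)$. Therefore, uniformly in $A$,
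$$E\,d\big([g]_A,(|A|/n)^{1/2}\gamma_n\big)\le2q^{-1/2}\ell(\gamma_n)+o(1).$$
Letting $q\to\infty$ proves the first part of (2.7) for $\xi=g$.

*Step 2: other multipliers.* Suppose first that $|\xi|\le K$. By Skorokhod's embedding, $\xi$ has the law of $Z(\tau)$, where $Z$ is a Brownian motion, $\tau$ is a randomized stopping time with $E\tau=\sigma^2$, and $|Z(t)|\le K$ for $t\le\tau$. Put $\tau_k=(\lceil k\tau\rceil/k)\wedge k$ and
$$\xi^{(k)}=Z(\tau_k)=\sum_{l=1}^{k^2}1_{\{\tau>(l-1)/k\}}\Delta_l,\qquad\Delta_l=Z(l/k)-Z((l-1)/k).$$
Then $\xi^{(k)}\to Z(\tau)$ and $E\tau_k\to\sigma^2$. Also $|\xi^{(k)}|\le K+\max_l|\Delta_l|$, so the sequence is uniformly subgaussian.

Fix $k$, and take independent copies $(Z_i,\tau^i)$, independent of the data. Define
$$A_l=\{i\in A:\tau^i>(l-1)/k\},\qquad p_l=\Pr\{\tau>(l-1)/k\},\qquad U_l=\sum_{j\le l}\sum_{i\in A_j}\Delta_{ij}Y_i.$$
Given the data and the past up to time $(l-1)/k$, the increment $U_l-U_{l-1}$ has law $k^{-1/2}[g]_{A_l}$. With $a_l=(p_l|A|/n)^{1/2}$, convexity of $d$ gives
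$$E\,d\big(\mathcal L(U_l\mid Y),\ \mathcal L(U_{l-1}\mid Y)*k^{-1/2}a_l\gamma_n\big)\le E\,d([g]_{A_l},a_l\gamma_n).$$
The set $A_l$ is independent of the data, and $|A_l|/n-a_l^2$ has mean zero and variance at most $1/n$. By Step 1 the right side tends to zero, uniformly in $A$.

Sum over $l$ and use $\sum_lp_l/k=E\tau_k$. This yields
$$[\xi^{(k)}]_A\approx(E\tau_k\,|A|/n)^{1/2}\gamma_n.$$
Lemma 2.4 allows $k\to\infty$. For an unbounded subgaussian $\xi$, apply Lemma 2.4 once more to its centered truncations.

*Step 3: the sum itself.* Let $m=|A|$ and fix $q$. Let $\beta_i$, $i\le qm$, be independent Bernoulli$(1/q)$ variables. Apply Step 2 to each of $q$ blocks of size $m$, and integrate over the data:
$$\mathcal L\Big(\sum_{i\le qm}\beta_iY_i-q^{-1}\sum_{i\le qm}Y_i\Big)\approx\big((1-q^{-1})m/n\big)^{1/2}\gamma_n.$$
The first sum has $m+O_P(n^{1/2})$ terms. By (2.5) its law is $\approx\mathcal L(\sum_AY_i)$.

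Step 2 also gives $\mathcal L(\sum_{i\le qm}\varepsilon_iY_i)\approx(qm/n)^{1/2}\gamma_n$. By (2.2) and symmetrization,
$$\limsup_n\,\max_{m\le n}E\Big\|q^{-1}\sum_{i\le qm}Y_i\Big\|\le Cq^{-1/2}.$$
Letting $q\to\infty$ finishes the proof. □

**2.6. Theorem.** Assume (1.3), and consider the following statements.

(a) The bootstrap works, that is, (1.2) holds for some $\theta_n$.

(b) $d(\hat{\mathcal L}_n,\hat{\mathcal L}_n')\to0$ in probability.

(c) $d(\Gamma_n,\Gamma_n')\to0$ in probability.

(d) $d(\Gamma_n^{(1)},\Gamma_n^{(2)})\to0$ in probability.

(e) There are $\theta_n$ and nonrandom centered Gaussian laws $\gamma_n$, with finite-dimensional supports, such that $\mathcal L(n^{1/2}(P_n-\theta_n))\approx\gamma_n$ and
$$\mathcal L\Big(n^{-1/2}\sum_{i\le n}\xi_i(\delta_{X_i}-P_n)\ \Big|\ X_1,\dots,X_n\Big)\approx\gamma_n$$
for all i.i.d. centered subgaussian multipliers $\xi_i$ of variance one.

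Then (a) ⇒ (b) ⇒ (c) ⇔ (d) ⇔ (e). If (1.5) holds, all five are equivalent. If $n^{1/2}P(F1_{\{F>n^{1/2}\}})\to0$, the centering produced by these implications can be taken to be $\theta_n=P$.

**Proof.** The implications (a) ⇒ (b) and (e) ⇒ (c) follow from the triangle inequality. So Lemma 2.3 applies under each of the five statements, and it also gives the assertion about the centering.

(b) ⇒ (c). By (2.6), $[N-1]\approx[N-1]'$. Take $k$-th convolution powers and scale by $k^{-1/2}$. This gives $[\xi^{(k)}]\approx[\xi^{(k)}]'$, with $\xi^{(k)}$ a standardized Poisson$(k)$ variable. By Lemma 2.4, $[g]\approx[g]'$.

(c) ⇒ (d) and (c) ⇒ (e). Both follow from Proposition 2.5.

(d) ⇒ (c). By (d), $[g]_I\approx[g]'_I$ for each half $I$ of the sample. Convolve the two relations. A leftover point is negligible.

(c) and (1.5) ⇒ (a). By (1.5), we may replace $\hat\nu_n$ by $\sum M_i1_{\{M_i\le K\}}(Y_i-\bar Y)$ and let $K\to\infty$ at the end. By (2.5) and the coupling used for (2.6), we may then replace $M_i$ by $N_i$. The resulting sum equals $\sum\xi_i(Y_i-\bar Y)$, where $\xi$ is $N1_{\{N\le K\}}$ minus its mean. By (2.7) its conditional law is $\approx\sigma_K\gamma_n$, and $\sigma_K\to1$. Hence $\hat{\mathcal L}_n\approx\gamma_n\approx\mathcal L(\sum Y_i)$. □

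**2.7. Remark.** Conditions (1.3) and (1.5) both hold if

$$\sup_n\ \max_{n/\log^2n\le m\le n}E\|m^{1/2}(P_m-P)\|<\infty,\tag{2.8}$$

where $\mathcal F$ and $P$ are those of row $n$. To see this, put $Y_i=n^{-1/2}(\delta_{X_i}-P)$. A sum of $m\le n$ of these has expected norm at most $C((m/n)^{1/2}+1/\log n)$. Now write
$$\sum_{M_i>K}M_iY_i=K\sum_{M_i>K}Y_i+\sum_{k\ge K}\ \sum_{M_i>k}Y_i,$$
and use $\Pr\{M_i>k\}\le1/(k+1)!$ and $E\max M_i=o(\log n)$. Centering at $P_n$ adds at most $C\,E(M_11_{\{M_1>K\}})$.

Suppose that $\mathcal F$ and $P$ are fixed, and that (1.3) and one of (a)–(e) hold. The proof of Lemma 2.3 gives $t^2P(F>t)\to0$. Its last assertion therefore applies and yields (2.8). So for a fixed class satisfying (1.3), the five statements are equivalent, with $\theta_n=P$. For countable classes, this contains the converse half of Theorem 3.1 of Giné and Zinn (1990).

**2.8. Remark.** Condition (1.5) cannot be dropped from (c) ⇒ (a). Let $P$ be uniform on $n^3$ points. Let $\mathcal F$ consist of the indicators of points, multiplied by $n^{1/2}\log\log n/\log n$. The empirical process and its Gaussian multiplier version tend to zero in norm, so (c) holds. But $\|\hat\nu_n\|\to1$, the norm being attained at a sample point. Two independent samples are disjoint with high probability, so (b) fails. We do not know whether (b) ⇒ (a) needs (1.5).

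**2.9. Remark.** Even for a fixed class satisfying (1.3), the bootstrap can work without the Donsker property. Let $\zeta_j$ be independent, equal to $\pm p_j^{-1/2}$ with probability $p_j/2$ each, and zero otherwise. Put $f_j=\zeta_j/\log^{1/2}(j+1)$ and $G_j=g_j/\log^{1/2}(j+1)$.

Start with $p_1=1/2$. Given $p_1,\dots,p_j$, choose $n_j>n_{j-1}$ so that, for $n\ge n_j$, the true and the bootstrap laws of the first $j$ coordinates are within $1/j$ of $\mathcal L(G_1,\dots,G_j)$ in mean. Then set $p_{j+1}=2^{-j}/n_j$.

For $n_j\le n<n_{j+1}$, coordinate $j+1$ has second moment at most $1/\log(j+2)$. All later functions vanish on the sample with probability at least $1-2^{-j}$. Since $(G_j)$ is a.s. bounded, (1.2) and (1.3) hold. Since $G_j\not\to0$ while $Pf_j^2\to0$, the class is not Donsker.

## 3. The leverage criterion

A *system* is a finite, possibly empty, orthonormal family of centered functions $\varphi_j\in L^2(P)$. We write $\nu_n(\varphi_j)=n^{1/2}P_n\varphi_j$.

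We treat two settings together. In the *general case*, $\mathcal F$ is as before. In the *Banach case*, the observations lie in a fixed separable Banach space $B$ of type greater than 1, and $\mathcal F$ is a countable norming subset of the dual ball. Their law still depends on $n$, and all vectors $z_j$ are taken in $B$.

We need two facts about such a space. First, $B$ has finite cotype. Hence there are $r\ge4$ and $C$ such that

$$\Big(E\Big\|\sum\varepsilon_ia_ix_i\Big\|^r\Big)^{1/r}\le C\max_i(E|a_i|^r)^{1/r}\,E\Big\|\sum\varepsilon_ix_i\Big\|\tag{3.1}$$

for $x_i\in B$ and real random variables $a_i$ independent of $(\varepsilon_i)$, though not necessarily of each other. See Maurey and Pisier (1976) and, for this form, Hytönen and Veraar (2009, Lemma 3.1). In particular, (1.3) and (1.5) hold for centered i.i.d. summands $Y_i\in B$ whenever $E\|\sum\varepsilon_iY_i\|$ is bounded.

Second, let $D\in L^2(B)$ be a function of independent variables $\zeta_1,\dots,\zeta_m$, with Hoeffding decomposition $D=\sum_kD_k$. Thus $D_1=\sum_i(E[D\mid\zeta_i]-ED)$. Then

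$$\|D_1\|_{L^2}\le\Lambda\|D\|_{L^2},\tag{3.2}$$

with $\Lambda\ge1$ depending only on $B$. Indeed, let $E_i$ integrate out $\zeta_i$. These are commuting contractive projections on $L^2(B)$. By Pisier (1982), the operators $\prod_i(E_i+e^{-z}(I-E_i))$ are uniformly bounded on a complex sector depending only on $B$. Integration along a vertical segment of length $2\pi$ extracts the coefficient of $e^{-z}$.

In the general case we use a substitute, based on the idea behind Pisier's logarithmic bound for finite-dimensional spaces. If $\|D_k\|_{L^2}\le2n$ for all $k\ge2$, then

$$\|D_1\|_{L^2}\le\Lambda(\|D\|_{L^2}+1/n),\qquad\Lambda=C\log^2n.\tag{3.3}$$

To prove this, note that $\sum t^kD_k$ has norm at most $\|D\|_{L^2}$ for $0\le t\le1$, being an average of conditional expectations of $D$. Its truncation at degree $\lceil2\log_2n\rceil+1$ has norm at most $\|D\|_{L^2}+1/n$ on $[0,1/2]$. Markov's inequality for the derivative of a polynomial, applied at $0$, gives (3.3).

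Finally, for centered jointly Gaussian $a_1,\dots,a_n$ with variances at most $h$, independent of $(\varepsilon_i)$,

$$E\Big\|\sum\varepsilon_ia_ix_i\Big\|\le\kappa h^{1/2}E\Big\|\sum\varepsilon_ix_i\Big\|.\tag{3.4}$$

In the general case $\kappa=(2\log2n)^{1/2}$, by contraction. In the Banach case $\kappa\ge1$ is a constant, by (3.1).

For a linear map $V$ on $\mathbf R^J$, write $\ell(V)=E\|Vg\|$, with $g$ a standard Gaussian vector.

**3.1. Lemma.** Let $u_1,\dots,u_m$, $m\le n$, be i.i.d. in $\mathbf R^J$ with $|u_i|^2\le h$. Put $W=\sum u_iu_i^T$ and $\rho=E\|\sum\varepsilon_iVu_i\|$.

(i) If $EW=I$, then $E\,d\big(\mathcal L(\sum g_iVu_i\mid u),\mathcal L(Vg)\big)\le2\kappa h^{1/2}\rho$.

(ii) If $EW\le\eta I$ and $8\kappa^2h\le\eta$, then $\rho\le3\eta^{1/2}\ell(V)$.

**Proof.** We have $VWg=\sum\langle u_i,g\rangle Vu_i$. Symmetrize for fixed $g$, and then apply (3.4) for fixed $u$. This gives
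$$E\|V(W-EW)g\|\le2\kappa h^{1/2}\rho.$$

For (i), use the identity $(W+I)^2/4=W+(W-I)^2/4$. It shows that, given $u$, the vectors
$$Vg+\tfrac12V(W-I)g\quad\text{and}\quad VW^{1/2}g+\tfrac12V(W-I)g'$$
have the same law, where $g'$ is an independent copy of $g$. Since $VW^{1/2}g$ has the conditional law of $\sum g_iVu_i$, (i) follows.

For (ii), use $W\le(W+\eta I)^2/(4\eta)$ and Anderson's inequality:
$$\rho\le\sqrt{\pi/2}\;E\|VW^{1/2}g\|\le\sqrt{\pi/2}\,\big(\kappa(h/\eta)^{1/2}\rho+\eta^{1/2}\ell(V)\big).$$
The coefficient of $\rho$ on the right is less than $1/2$. □

**3.2. Proposition.** Let $(\varphi_j)$ be systems with leverage $h_n$, and suppose that $T_n=\sum_j\nu_n(\varphi_j)z_j$ is bounded in probability. Assume $h_n\to0$ in the Banach case, and $h_n\log^3n\to0$ in the general case. Then the bootstrap law of $T_n$ is $\approx\mathcal L(T_n)$.

**Proof.** Put $Va=\sum a_jz_j$, $u_i=n^{-1/2}(\varphi_j(X_i))_j$ and $Y_i=Vu_i$.

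Suppose first that $\ell(V)$ is bounded. Then $\|Y_i\|\le Ch_n^{1/2}$, and Lemma 3.1(ii) bounds $E\|\sum\varepsilon_iY_i\|$. In the Banach case this gives (1.3) and (1.5). In the general case, Lemma 3.1(ii) with $\eta=m/n$ gives (2.8), with the same consequence. By Lemma 3.1(i), $[g]\approx\mathcal L(Vg)$. By Theorem 2.6, the bootstrap law and $\mathcal L(T_n)$ are both $\approx\mathcal L(Vg)$.

If $\ell(V)\to\infty$ along a subsequence, apply this to $V/\ell(V)$. Since $T_n/\ell(V)\to0$ in probability, we get Gaussian vectors of expected norm one that tend to zero in probability. This is impossible. □

The converse extracts a system from a coupling of two Gaussian sums.

**3.3. Proposition.** Let $Y_i=y(X_i)$ be centered, with $\|y\|\le2$. Suppose $E\|\sum_{i\le n}g_iY_i\|^4\le L^4$ with $L\ge1$, and put $\delta=E\,d([g],[g]')$. For each integer $q$ with $256\kappa^4\le q\le n$, there are a system of leverage at most $2q^{-1/2}$ and vectors $z_j$ such that

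$$E\Big\|\sum_{i\le n}Y_i-\sum_j\nu_n(\varphi_j)z_j\Big\|\le C\Big(Lq^{-1/4}+q\Lambda\big(L^2\delta^{1/12}+n^{-1}\big)\Big).\tag{3.5}$$

**Proof.** *Step 1: a coupling.* Put $m=\lfloor n/q\rfloor$ and $A=\{1,\dots,m\}$. Replacing the observations in $A$ by fresh ones moves $[g]$ by at most $2\delta$ in mean, as one sees by comparing both samples with an independent one. By Lemma 2.1,
$$E\,d([g]_A,[g]_A')\le\inf_k\,(2k\delta+2Lk^{-1/2})\le CL\delta^{1/3}.$$

Given both samples, choose measurably an optimal coupling of standard Gaussian vectors $g,g'\in\mathbf R^m$ for the cost $\|\Delta\|\wedge2$, where
$$\Delta=\sum_{j\le m}g_j'Y_j'-\sum_{i\le m}g_iY_i.$$
We have
$$E\|\Delta\|^2\le2E(\|\Delta\|\wedge2)+(E\|\Delta\|^4)^{1/2}\Pr\{\|\Delta\|>2\}^{1/2}.$$
Hence $\|\Delta\|_{L^2}\le s:=CL^2\delta^{1/12}$.

Fix a value of the second sample for which this bound holds conditionally, and write $V_0g'=\sum g_j'Y_j'$. Each of $g$ and $g'$ is independent of $X=(X_1,\dots,X_m)$. After a random permutation, we may assume that the pairs $(X_i,g_i)$ are exchangeable given $g'$. Adding $q$ independent copies of $\Delta$ shows that

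$$q^{1/2}\ell(V_0)\le L+qs.\tag{3.6}$$

*Step 2: linearization.* Let $\varepsilon_i=\operatorname{sign}g_i$, $c=E|g_1|$, and
$$\psi(x)=E[\varepsilon_1g'\mid X_1=x]\in\mathbf R^m.$$
Given $X_i$, the vector $g'$ is standard Gaussian. Therefore $|\psi|\le1$ and $E[g'\mid X_i,\varepsilon_i]=\varepsilon_i\psi(X_i)$. Bessel's inequality for these $m$ independent projections gives $mP(\psi\psi^T)\le I$.

Consider the following function of the independent pairs $(X_i,\varepsilon_i)$:
$$D=E[\Delta\mid X,\varepsilon]=V_0E[g'\mid X,\varepsilon]-c\sum_{i\le m}\varepsilon_iY_i.$$
Its $L^2$ norm is at most $s$. Its components of order at least two come from the first term, and have norms at most $\sum_j\|Y_j'\|\le2n$. Its first-order component is
$$D_1=\sum_{i\le m}\varepsilon_i(V_0\psi(X_i)-cY_i).$$
By (3.2) or (3.3), $E\|D_1\|\le\Lambda(s+1/n)$.

Define $u=(2q)^{-1/2}(\psi-P\psi)$ and $V=c^{-1}(2q)^{1/2}V_0$. Split the sample into at most $2q$ blocks of size at most $m$, and use symmetrization. This yields

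$$E\Big\|\sum_{i\le n}(Y_i-Vu(X_i))\Big\|\le Cq\Lambda(s+1/n).\tag{3.7}$$

Moreover $|u|^2\le2/q$, $nP(uu^T)\le I$ and, by (3.6), $\ell(V)\le C(L+qs)$.

*Step 3: orthonormalization.* Choose an orthonormal basis $(e_j)$ of eigenvectors of $nP(uu^T)$, with eigenvalues $\lambda_j$. Put $\eta=q^{-1/2}$, and let $u^\circ$ be the projection of $u$ on the directions with $\lambda_j<\eta$. As $q\ge256\kappa^4$, Lemma 3.1(ii) gives
$$E\Big\|\sum_{i\le n}Vu^\circ(X_i)\Big\|\le6q^{-1/4}\ell(V).$$
For the other directions set
$$\varphi_j=(n/\lambda_j)^{1/2}\langle u,e_j\rangle,\qquad z_j=\lambda_j^{1/2}Ve_j.$$
This system has leverage at most $2/(q\eta)=2q^{-1/2}$, and $\sum_j\nu_n(\varphi_j)z_j=\sum_iV(u-u^\circ)(X_i)$. Together with (3.7), this proves (3.5). □

**3.4. Theorem.** Let $B$ be a separable Banach space of type greater than 1. For each $n$ let $X_1,\dots,X_n$ be i.i.d. in $B$, with a law that may depend on $n$. Let $\theta_n\in B$ be such that $T_n=n^{-1/2}\sum(X_i-\theta_n)$ is bounded in probability. The following are equivalent.

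(a) $d(\hat{\mathcal L}_n,\mathcal L(T_n))\to0$ in probability.

(b) There are systems $(\varphi_j)$ with leverage tending to zero, and vectors $z_j\in B$, such that $T_n-\sum_j\nu_n(\varphi_j)z_j\to0$ in probability.

**Proof.** (a) ⇒ (b). Statement (a) implies (1.3). Take $Y_i$ from Lemma 2.3. By Theorem 2.6, $E\,d([g],[g]')\to0$. By (2.2) and (3.1), the constant $L$ in Proposition 3.3 can be taken bounded, as are $\kappa$ and $\Lambda$. Letting $q\to\infty$ slowly in (3.5) gives (b) for $\sum Y_i$.

With probability tending to one, $T_n=\sum Y_i+b_n$ for a nonrandom $b_n$. It remains to show that $b_n\to0$. Condition (1.5) holds by (3.1), so
$$\mathcal L\Big(\sum Y_i\Big)\approx\hat{\mathcal L}_n\approx\mathcal L\Big(\sum Y_i+b_n\Big).$$
Iterating, $\mathcal L(\sum Y_i)\approx\mathcal L(\sum Y_i+kb_n)$ for every $k$. As $\sum Y_i$ is bounded in probability, $b_n\to0$.

(b) ⇒ (a). Put $R_i=n^{-1/2}(X_i-\theta_n-\sum_j\varphi_j(X_i)z_j)$, so that $\sum R_i\to0$ in probability. By Proposition 3.2, it suffices to show that $\sum(M_i-1)R_i\to0$ in probability.

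Lévy's inequality gives $n\Pr\{\|R_1-R_1'\|>\epsilon_n\}\to0$ for some $\epsilon_n\to0$. Truncate and center as in Lemma 2.3. We obtain centered i.i.d. $\tilde R_i$ with $\|\tilde R_i\|\le2\epsilon_n$ which, with probability tending to one, differ from the $R_i$ by a common constant. By (2.2), $E\|\sum(\tilde R_i-\tilde R_i')\|\to0$, and hence $E\|\sum\varepsilon_i\tilde R_i\|\to0$. By (3.1), $E\|\sum(M_i-1)\tilde R_i\|\to0$. The constant plays no role, because $\sum(M_i-1)=0$. □

A system of leverage $h$ has at most $nh$ members. So under (a), $T_n$ lies within $o_P(1)$ of a nonrandom subspace of dimension $o(n)$.

**3.5. Theorem.** In the general case, put $\nu_n=n^{1/2}(P_n-P)$, and assume $F\le n^{1/2}$ and $\sup_nE\|\nu_n\|<\infty$. Let $e_n=E\,d(\hat{\mathcal L}_n,\mathcal L(\nu_n))$. Each of the following statements implies the next.

(a) $e_n=O((\log n)^{-p})$ for every $p$.

(b) There are systems with leverage $o((\log n)^{-3})$, and $z_j\in\ell^\infty(\mathcal F)$, such that $E\|\nu_n-\sum_j\nu_n(\varphi_j)z_j\|=o(1/\log n)$.

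(c) $e_n\to0$.

**Proof.** (a) ⇒ (b). Put $Y_i=n^{-1/2}(\delta_{X_i}-P)$. For $k\le n$, the law $k^{-1/2}\hat{\mathcal L}_n^{*k}$ is the conditional law of $\sum w_iY_i$, where $w_i=k^{-1/2}(M_i^{(k)}-k)$ and $M^{(k)}$ counts $kn$ draws.

Poissonizing the number of draws changes these counts by amounts whose maximum has mean at most $C\log n$. By Komlós, Major and Tusnády (1976), a Poisson$(k)$ variable can be coupled with $k+k^{1/2}g$ so that the error exceeds $C\log k+x$ with probability at most $Ce^{-cx}$. We can therefore arrange that $E\max_i|w_i-g_i|\le Ck^{-1/2}\log n$. By contraction and (2.1),
$$\delta=E\,d([g],[g]')\le2ke_n+Ck^{-1/2}\log n.$$
Taking for $k$ a large power of $\log n$ shows that $\delta=O((\log n)^{-p})$ for every $p$.

By contraction and (2.2), we may take $L=C\log^{1/2}n$. Proposition 3.3 with $q=\lceil\log^7n\rceil$ now gives (b).

(b) ⇒ (c). Write the remainder as a sum $\sum R_i$ of centered i.i.d. terms. Then
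$$E\Big\|\sum(M_i-1)R_i\Big\|\le4\,E\max_i|M_i-1|\;E\Big\|\sum R_i\Big\|\to0.$$
Proposition 3.2 handles the main term. □

**3.6. Remark.** Some margin on the leverage is needed in (b) ⇒ (c). Take the class of Remark 2.8, but with $P$ uniform on $\lfloor n/\log\log n\rfloor$ points. Then (1.6) holds with no remainder and with leverage at most $1/\log\log n$.

For samples of size $n$ and of size $\lfloor n/2\rfloor$ alike, the largest cell count is asymptotic to $\log n/\log\log n$ (Raab and Steger (1998)). Thus both $\|\sum_{i\le n}Y_i\|$ and $\|\sum_{i\le n/2}Y_i\|$ tend to 1 in probability. If $e_n\to0$, Theorem 2.6 and (2.7) would force the second limit to be $2^{-1/2}$. So Theorem 3.4 does not extend to all Banach spaces.
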